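\documentclass[fleqn,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{On a short proof of the distance bounds for matrix polynomials
with $k$ prescribed distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial, and let $k\le n$
distinct complex numbers be given. Kokabifar, Loghmani, Psarrakos and
Karbassi bounded the weighted spectral norm distance from $P(\lambda)$
to the matrix polynomials having these numbers as eigenvalues. Their
lower bound always holds, and their upper bound holds under a rank
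condition and a nonvanishing condition. In this note, both bounds are
derived, under the same hypotheses, from one similarity, which is
proved directly from the recursion defining divided differences. A
refinement of the lower bound is also noted and illustrated by an
example.
\end{abstract}

{\small
\noindent\emph{Keywords:} Matrix polynomial, Eigenvalue, Perturbation,
Divided difference.

\noindent\emph{AMS Classification:} 15A18, 65F35.}

\section{Introduction}\label{intro}

Let $\mu\in\mathbb{C}$, and suppose that an $n\times n$ matrix $A$ is
to be perturbed so that $\mu$ becomes a multiple eigenvalue. By a
theorem of Malyshev \cite{malyshev}, the least spectral norm of such a
perturbation is
\[
 \max_{\gamma\ge 0}\; s_{2n-1}\left(\begin{bmatrix}
 A-\mu I&\gamma I\\ 0&A-\mu I\end{bmatrix}\right),
\]
where $s_1\ge s_2\ge\cdots$ denote singular values. Block triangular
matrices of this kind were later used by Gracia \cite{gracia} and
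Lippert \cite{lippert2,lippertk} to prescribe two or more eigenvalues,
and by Mengi \cite{mengi} to prescribe a higher multiplicity.

For matrix polynomials, weighted distances to a prescribed multiple
eigenvalue were estimated by Papathanasiou and Psarrakos \cite{papa}
and by Psarrakos \cite{psarrakos}, and the case of two distinct
eigenvalues was treated in \cite{klnk}. In 2014, Kokabifar, Loghmani,
Psarrakos and Karbassi \cite[Theorem 4.3]{klpk} obtained bounds for a
set $\Sigma$ of $k\le n$ distinct eigenvalues, in terms of a block
matrix $F_\gamma[P,\Sigma]$ of divided differences. Their proof rests
on two separate calculations, whose details are left to the reader.
For the upper bound, certain alternating sums are substituted into the
$k$ block equations of a pair of singular vectors. For the lower
bound, $k$ explicit null vectors are checked by means of an identity
among the quotients $\gamma/(\mu_i-\mu_j)$. The closest alternative
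approach is that of Karow and Mengi \cite{karme}, which gives the rank
statement behind the lower bound in greater generality, with repeated
eigenvalues allowed. It passes through a linearization, a theorem on
Sylvester equations for pencils \cite{kmnt}, and the formula for the
entries of a function of a triangular matrix.

In this note, we prove the theorem of \cite{klpk}, with its original
hypotheses, bounds and perturbation, from a single observation:
\emph{the recursion for divided differences says that
$F_\gamma[P,\Sigma]$ commutes with a block bidiagonal matrix.} Hence a
triangular matrix $T$, independent of $P(\lambda)$, transforms
$F_\gamma[P,\Sigma]$ into $\diag\{P(\mu_1),\dots,P(\mu_k)\}$. The rank
statement is then immediate, and the alternating sums are just the
blocks of $T$ times a singular vector. Both calculations disappear,
and no linearization, Sylvester equation theory or matrix function
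formula is needed.

The ingredients are classical. Opitz \cite{opitz} (see also
\cite[Section 4]{deboor}) identified a table of divided differences
with a function of a bidiagonal matrix, and the similarity can also be
deduced from his formula. Reading a commutation relation as a
recurrence is the idea of Parlett \cite{parlett}. The perturbation and
the norm estimate below are those of \cite{klpk}, which builds on
\cite{papa,psarrakos}. Our contribution is only the shorter route to
the theorem.

The next section fixes the notation. In Section \ref{perturbation}, we
prove the similarity and construct the perturbation. In Section
\ref{bounds}, we obtain the two bounds, and in Section \ref{example},
we illustrate a refinement of the lower one.

\section{Preliminaries}\label{prel}

Throughout, $P(\lambda)=\sum_{j=0}^m A_j\lambda^j$ with
$A_j\in\mathbb{C}^{n\times n}$, the set
$\Sigma=\{\mu_1,\dots,\mu_k\}$ consists of $k\le n$ distinct complex
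numbers, and $\gamma>0$. The \textit{spectrum} $\sigma(P)$ is the set
of all $\mu\in\mathbb{C}$ for which $P(\mu)$ is singular. (In
\cite{klpk}, $A_m$ is assumed to be nonsingular; we shall not use
this.) We write $\|\cdot\|_2$ for the euclidean and the spectral norm,
and we set $\rho=nk-k+1$. Apart from elementary matrix algebra, we need
only the Courant--Fischer formula \cite[Section 7.3]{hj}: for an
$nk\times nk$ matrix $X$,
\begin{equation}\label{cf}
 s_\rho(X)=\min_{\dim S=k}\;\max_{x\in S,\;\|x\|_2=1}\|Xx\|_2 ,
\end{equation}
where $S$ runs over subspaces of $\mathbb{C}^{nk}$.

\begin{definition}
Fix weights $w_0>0$ and $w_1,\dots,w_m\ge0$, and put
$w(\lambda)=\sum_{j=0}^m w_j\lambda^j$. For $\varepsilon\ge0$, let
$\mathcal{B}(P,\varepsilon,w)$ be the set of all
\[
 Q(\lambda)=P(\lambda)+\Delta(\lambda),\qquad
 \Delta(\lambda)=\sum_{j=0}^m\Delta_j\lambda^j,\qquad
 \|\Delta_j\|_2\le\varepsilon w_j\quad(j=0,1,\dots,m).
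\]
The distance $D_w(P,\Sigma)$ is the least $\varepsilon$ for which some
$Q(\lambda)\in\mathcal{B}(P,\varepsilon,w)$ satisfies
$\Sigma\subseteq\sigma(Q)$.
\end{definition}

The least value exists by compactness, since a constant perturbation
with $\Delta_0e_p=-P(\mu_p)e_p$ $(p=1,\dots,k)$ places $\Sigma$ in the
spectrum; here $e_p$ is the $p$th standard basis vector.

\begin{definition}
The \textit{divided differences} of an $n\times n$ matrix polynomial
$f(\lambda)$ are given by $f[\mu_i]=f(\mu_i)$ and
\begin{equation}\label{dd}
 (\mu_i-\mu_q)\,f[\mu_q,\dots,\mu_i]
 =f[\mu_{q+1},\dots,\mu_i]-f[\mu_q,\dots,\mu_{i-1}],\qquad q<i .
\end{equation}
We denote by $F_\gamma[f,\Sigma]$ the $nk\times nk$ block lower
triangular matrix whose $(i,q)$th block, for $q\le i$, is
$\gamma^{i-q}f[\mu_q,\dots,\mu_i]$. It depends linearly on $f$.
\end{definition}

\begin{definition}
Define
\[
 \varpi[\mu_i]=w(|\mu_i|),\qquad
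 \varpi[\mu_i,\mu_{i+1}]=\sum_{j=0}^m w_j\,
 \frac{|\mu_i^j-\mu_{i+1}^j|}{|\mu_i-\mu_{i+1}|},
\]
and, for $i-q\ge2$,
\begin{equation}\label{varpi}
 |\mu_i-\mu_q|\;\varpi[\mu_q,\dots,\mu_i]
 =\varpi[\mu_{q+1},\dots,\mu_i]+\varpi[\mu_q,\dots,\mu_{i-1}] .
\end{equation}
We denote by $F_\gamma[\varpi,\Sigma]$ the $k\times k$ lower triangular
matrix whose $(i,q)$th entry, for $q\le i$, is
$\gamma^{i-q}\varpi[\mu_q,\dots,\mu_i]$. It is nonzero because $w_0>0$.
\end{definition}

\section{Construction of a perturbation}\label{perturbation}

Let $T$ be the $nk\times nk$ matrix with blocks $t_{p,q}I_n$, where
\[
 t_{p,q}=\prod_{j=q}^{p-1}\frac{\gamma}{\mu_p-\mu_j}\quad(q<p),\qquad
 t_{p,p}=1,\qquad t_{p,q}=0\quad(q>p).
\]

\begin{lemma}\label{sim}
For every $n\times n$ matrix polynomial $f(\lambda)$,
\[
 T\,F_\gamma[f,\Sigma]\,T^{-1}=\diag\{f(\mu_1),\dots,f(\mu_k)\}.
\]
\end{lemma}

\begin{proof}
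Write $F=F_\gamma[f,\Sigma]$ and
$M=\diag\{\mu_1I_n,\dots,\mu_kI_n\}$, and let $J$ be $M$ with the
blocks $\gamma I_n$ added on the first block subdiagonal. Terms with an
index $0$ or $k+1$ are taken to be zero. The $(i,q)$th block of
$JF-FJ$ and the $(p,q)$th block of $MT-TJ$ are, respectively,
\[
 (\mu_i-\mu_q)F_{i,q}-\gamma\,(F_{i,q+1}-F_{i-1,q})
 \qquad\mbox{and}\qquad
 \bigl((\mu_p-\mu_q)\,t_{p,q}-\gamma\,t_{p,q+1}\bigr)I_n .
\]
Below the diagonal, these vanish by (\ref{dd}) and by the definition of
$t_{p,q}$. Elsewhere, they vanish by triangularity. Thus $F$ commutes
with $J$, and so $G=TFT^{-1}$ commutes with $TJT^{-1}=M$. This means
that $(\mu_p-\mu_q)G_{p,q}=0$, whence $G$ is block diagonal. Since $F$
and $T$ are block lower triangular and $T_{p,p}=I_n$, we have
$G_{p,p}=F_{p,p}=f(\mu_p)$.
\end{proof}

\begin{definition}\label{pert}
Let $s=s_\rho(F_\gamma[P,\Sigma])$, and let $u,v\in\mathbb{C}^{nk}$ be
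any corresponding pair of left and right singular vectors, so that
$F_\gamma[P,\Sigma]\,v=s\,u$. Cut each of the vectors $v$, $Tv$ and
$Tu$ into $k$ consecutive blocks of length $n$, and use these blocks as
the columns of the $n\times k$ matrices
\[
 V(\gamma)=[\,v_1\;\cdots\;v_k\,],\qquad
 \hat V(\gamma)=[\,\hat v_1\;\cdots\;\hat v_k\,],\qquad
 \hat U(\gamma)=[\,\hat u_1\;\cdots\;\hat u_k\,],
\]
respectively. Put $\omega_i=\bar\mu_i/|\mu_i|$ if $\mu_i\ne0$, and
$\omega_i=0$ otherwise (with $0^0=1$), and define
\begin{equation}\label{betas}
 c_j=\frac{w_j}{k}\sum_{i=1}^k\frac{\omega_i^{\,j}}{w(|\mu_i|)},\qquad
 \phi(\lambda)=\sum_{j=0}^m c_j\lambda^j,\qquad
 \beta_p=\phi(\mu_p).
\end{equation}
When $\beta_1,\dots,\beta_k$ are nonzero, set
\begin{equation}\label{Q}
 \Delta_\gamma=-s\,\hat U(\gamma)
 \diag\{\beta_1^{-1},\dots,\beta_k^{-1}\}\,\hat V(\gamma)^\dag,\qquad
 Q_\gamma(\lambda)=P(\lambda)+\phi(\lambda)\Delta_\gamma ,
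\end{equation}
where $\dag$ stands for the Moore--Penrose pseudoinverse.
\end{definition}

These are exactly the objects of \cite[Section 3]{klpk}. Indeed, in the
notation $\theta_{j,p}=\gamma/(\mu_j-\mu_p)$ of that paper,
$t_{p,q}=(-1)^{p-q}\prod_{j=q}^{p-1}\theta_{j,p}$, so that
$\hat v_p=\sum_{q\le p}t_{p,q}v_q$ and $\hat u_p$ are the alternating
sums used there. Our choice of $\omega_i$ for $\mu_i=0$ gives the
convention adopted there for a zero eigenvalue.

\begin{theorem}\label{eig}
Suppose that $\beta_1,\dots,\beta_k$ are nonzero and
$\rank(V(\gamma))=k$. Then, for $p=1,\dots,k$, the scalar $\mu_p$ is an
eigenvalue of $Q_\gamma(\lambda)$ with eigenvector $\hat v_p$.
\end{theorem}

\begin{proof}
Multiplying $F_\gamma[P,\Sigma]\,v=s\,u$ by $T$ and using Lemma
\ref{sim}, we get $P(\mu_p)\hat v_p=s\,\hat u_p$. The matrix
$\hat V(\gamma)$ is $V(\gamma)$ times the transpose of the unit
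triangular matrix $[t_{p,q}]$, so it has rank $k$. Hence
$\hat v_p\neq0$ and $\hat V(\gamma)^\dag\hat v_p=e_p$, and therefore
\[
 Q_\gamma(\mu_p)\hat v_p=P(\mu_p)\hat v_p+\beta_p\Delta_\gamma\hat v_p
 =s\,\hat u_p-s\,\hat u_p=0. \qedhere
\]
\end{proof}

\section{Bounds for $D_w(P,\Sigma)$}\label{bounds}

It remains to measure the size of a perturbation.

\begin{lemma}\label{norm}
If $\Delta(\lambda)=\sum_{j=0}^m\Delta_j\lambda^j$ and
$\|\Delta_j\|_2\le\varepsilon w_j$ for all $j$, then
$\|F_\gamma[\Delta,\Sigma]\|_2\le
\varepsilon\,\|F_\gamma[\varpi,\Sigma]\|_2$.
\end{lemma}

\begin{proof}
The triangle inequality gives
\begin{equation}\label{entry}
 \|\Delta[\mu_q,\dots,\mu_i]\|_2\le\varepsilon\,\varpi[\mu_q,\dots,\mu_i],
\end{equation}
directly for $i-q\le1$, and by induction on $i-q$ from (\ref{dd}) and
(\ref{varpi}) otherwise. Let $x\in\mathbb{C}^{nk}$ have blocks
$x_1,\dots,x_k$, and let $\xi=(\|x_1\|_2,\dots,\|x_k\|_2)^T$. By
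(\ref{entry}), the norm of the $i$th block of
$F_\gamma[\Delta,\Sigma]\,x$ is at most the $i$th entry of
$\varepsilon F_\gamma[\varpi,\Sigma]\,\xi$. Since
$\|\xi\|_2=\|x\|_2$, the result follows.
\end{proof}

The two bounds of \cite{klpk} are
\[
 \beta_{low}(P,\Sigma,\gamma)=
 \frac{s_\rho(F_\gamma[P,\Sigma])}{\|F_\gamma[\varpi,\Sigma]\|_2}
 \qquad\mbox{and}\qquad
 \beta_{up}(P,\Sigma,\gamma)=
 \frac1k\sum_{i=1}^k\frac{\|\Delta_\gamma\|_2}{w(|\mu_i|)} ,
\]
and we can now prove the main theorem of that paper.

\begin{theorem}\label{main}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial, let $\Sigma$ be a
set of $k\le n$ distinct complex numbers, and let $\gamma>0$.
\begin{description}
\item[(a)] $D_w(P,\Sigma)\ge\beta_{low}(P,\Sigma,\gamma)$.
\item[(b)] If $\beta_1,\dots,\beta_k$ in (\ref{betas}) are nonzero and
$\rank(V(\gamma))=k$, then
$D_w(P,\Sigma)\le\beta_{up}(P,\Sigma,\gamma)$. Moreover,
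$Q_\gamma(\lambda)$ in (\ref{Q}) has $\Sigma$ in its spectrum and is a
boundary point of $\mathcal{B}(P,\beta_{up}(P,\Sigma,\gamma),w)$.
\end{description}
\end{theorem}

\begin{proof}
(a) Let $Q=P+\Delta\in\mathcal{B}(P,\varepsilon,w)$ and
$\Sigma\subseteq\sigma(Q)$. By Lemma \ref{sim}, $F_\gamma[Q,\Sigma]$ is
similar to a direct sum of $k$ singular matrices, so its null space has
dimension at least $k$. On this null space,
$F_\gamma[P,\Sigma]$ coincides with $-F_\gamma[\Delta,\Sigma]$. Thus,
by (\ref{cf}) and Lemma \ref{norm},
\[
 s_\rho(F_\gamma[P,\Sigma])\le\|F_\gamma[\Delta,\Sigma]\|_2
 \le\varepsilon\,\|F_\gamma[\varpi,\Sigma]\|_2 .
\]

(b) By Theorem \ref{eig}, $\Sigma\subseteq\sigma(Q_\gamma)$. The
coefficients of $Q_\gamma(\lambda)-P(\lambda)$ are $c_j\Delta_\gamma$,
and since $|\omega_i|\le1$,
\[
 \|c_j\Delta_\gamma\|_2\le w_j\,\beta_{up}(P,\Sigma,\gamma),
 \qquad j=0,1,\dots,m,
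\]
with equality for $j=0$. The inequalities place $Q_\gamma(\lambda)$ in
$\mathcal{B}(P,\beta_{up}(P,\Sigma,\gamma),w)$, which proves the bound.
The equality shows that an arbitrarily small change of the constant
coefficient can move $Q_\gamma(\lambda)$ out of this set.
\end{proof}

The next remark is not needed for the theorem.

\begin{remark}\label{sharp}
Let $g_j(\lambda)=\lambda^j$, and let $W_\gamma$ be the $k\times k$
lower triangular matrix with $(i,q)$th entry
\[
 \gamma^{i-q}\sum_{j=0}^m w_j\,\bigl|g_j[\mu_q,\dots,\mu_i]\bigr|,
 \qquad q\le i .
\]
By linearity, the blocks of $F_\gamma[\Delta,\Sigma]$ in Lemma
\ref{norm} are bounded in norm by the entries of
$\varepsilon W_\gamma$. Hence the proofs of that lemma and of part (a)
apply with $W_\gamma$ in place of $F_\gamma[\varpi,\Sigma]$. The two
matrices agree for $i-q\le1$, and induction from (\ref{dd}) and
(\ref{varpi}) gives $0\le W_\gamma\le F_\gamma[\varpi,\Sigma]$
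entrywise. Consequently,
\begin{equation}\label{better}
 D_w(P,\Sigma)\ge\frac{s_\rho(F_\gamma[P,\Sigma])}{\|W_\gamma\|_2}
 \ge\beta_{low}(P,\Sigma,\gamma).
\end{equation}
For another lower bound in which all coefficients may be perturbed,
see \cite{karme}.
\end{remark}

\section{A numerical example}\label{example}

The two lower bounds in (\ref{better}) can be far apart when the
prescribed eigenvalues cluster, even if $\gamma$ is chosen to maximize
$\beta_{low}$.

\begin{example}
Consider $P(\lambda)=\diag\{\lambda,\lambda-1,\lambda-1\}$, the weights
$w_0=w_1=1$, and $\Sigma=\{-h,0,h\}$ with $0<h<1/2$. Here $\rho=7$,
and $F_\gamma[P,\Sigma]$ is permutationally similar to
$B\oplus(B-I_3)\oplus(B-I_3)$, where
\[
 B=\begin{bmatrix}-h&0&0\\ \gamma&0&0\\ 0&\gamma&h\end{bmatrix},
 \qquad
 F_\gamma[\varpi,\Sigma]=\begin{bmatrix}1+h&0&0\\ \gamma&1&0\\
 \gamma^2/h&\gamma&1+h\end{bmatrix}.
\]
The matrix $W_\gamma$ is $F_\gamma[\varpi,\Sigma]$ with the entry
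$\gamma^2/h$ replaced by $0$. We have
$s_7(F_\gamma[P,\Sigma])\le\|B\|_2\le\gamma+h$ and
$\|F_\gamma[\varpi,\Sigma]\|_2\ge\max\{1,\gamma^2/h\}\ge
\gamma/\sqrt h$, so
\[
 \beta_{low}(P,\Sigma,\gamma)\le\sqrt h+h
 \qquad\mbox{for every }\gamma>0 .
\]
For $\gamma=1/2$, on the other hand, $s_1(B)\ge1/2$ and
$s_3(B-I_3)\ge1-\|B\|_2\ge1/2-h$. Thus seven singular values of
$F_\gamma[P,\Sigma]$ are at least $1/2-h$, while
$\|W_\gamma\|_2\le3/2+h$. By (\ref{better}),
\[
 D_w(P,\Sigma)\ge\frac{1-2h}{3+2h} .
\]
For $h=10^{-4}$, this exceeds $0.333$, whereas $\beta_{low}$ never
exceeds $0.0101$.
\end{example}

\end{document}
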